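\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Zp}{\mathbb{Z}^+}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\f}{\varphi}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf A Fredholm Alternative and Local Controllability to Generic Trajectories for a Kuramoto--Sivashinsky Equation with One Boundary Control}
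\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We study the Kuramoto--Sivashinsky equation on an interval with hinged ends and a single scalar boundary control. For every anti-diffusion coefficient $\lambda>0$, critical values included, we prove local exact controllability, on every time interval, to the uncontrolled trajectory of every initial datum outside a meagre, Gaussian null set. For time-periodic trajectories we give a necessary and sufficient condition for local rapid stabilization by linear feedback. The main tool is a Fredholm alternative for time-dependent lower order perturbations of self-adjoint parabolic systems with compact resolvent. Under a resolvent estimate with exponent $\theta>1/2$, the data that can be steered to zero before a given time form the orthogonal complement of a finite-dimensional space. No regularity in time is needed. The threshold is sharp: the alternative fails for the heat equation with an arbitrarily small time-dependent nonlocal term.
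\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification}. 93B05, 93B07, 93D15, 35K35.

\medskip
\noindent{\bf Key Words}. Kuramoto--Sivashinsky equation, controllability to trajectories, rapid stabilization, Fredholm alternative, logarithmic convexity.

\section{Introduction}

Let $\lambda>0$. The control system studied in this paper is
\begin{equation}\label{ks}
\left\{
\begin{array}{ll}
v_t+v_{xxxx}+\lambda v_{xx}+vv_x=0 & \mbox{in }(0,+\infty)\times(0,1),\\[1mm]
v(t,0)=v(t,1)=0 & \mbox{on }(0,+\infty),\\[1mm]
v_{xx}(t,0)=f(t),\quad v_{xx}(t,1)=0 & \mbox{on }(0,+\infty),\\[1mm]
v(0,\cdot)=v^0 & \mbox{in }(0,1).
\end{array}\right.
\end{equation}
We write $|\cdot|$ and $(\cdot,\cdot)$ for the norm and scalar product of $H=L^2(0,1)$. We equip $V=H^2(0,1)\cap H^1_0(0,1)$ with the norm $|\f|_V=|\f''|$, and set
$$
X_T=L^2(0,T;V)\cap H^1(0,T;V')\subset C^0([0,T];H).
$$
Each pair $(v^0,f)\in H\times L^2(0,T)$ gives a unique solution $v\in X_T$ (see Appendix~\ref{app-wp}). We call $(v,f)$, or simply $v$, a \emph{trajectory}, and we call it \emph{free} if $f=0$.

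The Kuramoto--Sivashinsky (K-S) equation models flame fronts and falling films. For $\lambda>\pi^2$ its rest state is unstable, and the motions of interest are cellular, periodic or chaotic. We ask whether the single input $f$ can bring the system exactly onto such a motion, and hold it there.

In \cite{CL}, Coron and L\"u used a Fredholm transform to stabilize \eqref{ks} locally at $v=0$, with any exponential rate, provided that
\begin{equation}\label{crit}
\lambda\notin\cN=\{(j^2+k^2)\pi^2:\ j,k\in\Zp,\ j\ne k\}.
\end{equation}
They also showed that the linearization at $0$ is not approximately controllable if $\lambda\in\cN$. Their method has since been made quantitative \cite{GHMXZ}, adapted to other target systems \cite{MK}, and extended to a coefficient $\lambda(x)$ with the help of a second input \cite{BKS}.

Null controllability with one boundary control was proved, for noncritical $\lambda$, in \cite{Cerpa} for the linear equation with clamped ends. Local null controllability of the nonlinear equation was obtained in \cite{Tak}, and in \cite{HM} on cylinders. These results, like those above, use the spectrum of a time-independent operator.

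In \cite{CM}, Cerpa and Mercado proved local exact controllability to time-dependent trajectories with \emph{two} boundary controls. Their Carleman estimate needs all four Cauchy data of the adjoint state at one end. With one control only three are available, and along a time-dependent trajectory there is no spectral expansion to fall back on. We know of no earlier result on exact controllability to such trajectories with one boundary control, even when they are small.

\begin{definition}\label{def-c}
System \eqref{ks} is \emph{locally controllable to} $(\bar v,\bar f)$ \emph{on} $[t_0,t_1]$ if there are $r,C>0$ with the following property. Whenever $|v(t_0)-\bar v(t_0)|\le r$, some control $f$ satisfies
$$
v(t_1)=\bar v(t_1),\qquad |f-\bar f|_{L^2(t_0,t_1)}\le C|v(t_0)-\bar v(t_0)|.
$$
\end{definition}

Our first result puts no restriction on $\lambda$, on the size of the target, or on the control time.

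\begin{theorem}\label{th-gen}
Let $\lambda>0$. Let $\Sigma$ be the set of $\bar v^0\in H$ such that, on at least one interval $[t_0,t_1]$ with $0\le t_0<t_1$, system \eqref{ks} is not locally controllable to the free trajectory starting from $\bar v^0$. Then:
\begin{enumerate}
\item $\Sigma$ is meagre, and has measure zero for every nondegenerate Gaussian measure on $H$.
\item Every affine line not contained in $\Sigma$ meets $\Sigma$ in a set of Hausdorff dimension zero.
\item $0\in\Sigma$ if and only if $\lambda\in\cN$.
\end{enumerate}
\end{theorem}

The exceptional trajectories are detected by the overdetermined adjoint problem
\begin{equation}\label{adj}
\left\{
\begin{array}{l}
-z_t+z_{xxxx}+\lambda z_{xx}-\bar v z_x=0,\\[1mm]
z(t,0)=z(t,1)=z_{xx}(t,0)=z_{xx}(t,1)=0,\qquad z_x(t,0)=0 .
\end{array}\right.
\end{equation}
We say that $\bar v$ is \emph{regular on} $[t_0,t_1]$ if $z=0$ is the only solution of \eqref{adj} on $[t_0,t_1)$. Nothing is required of $z$ as $t\to t_1$.

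\begin{theorem}\label{th-crit}
Let $\lambda,T>0$ and let $(\bar v,\bar f)$ be any trajectory on $[0,T]$. The solutions of \eqref{adj} on $[0,T)$ form a finite-dimensional space. System \eqref{ks} is locally controllable to $(\bar v,\bar f)$ on $[0,T']$ for some $T'<T$ if and only if $\bar v$ is regular on $[0,T]$. The pairs $(\bar v(0),\bar f)$ for which this holds form an open dense subset of $H\times L^2(0,T)$.
\end{theorem}

A trajectory $(\bar v,\bar f)$ on $[0,+\infty)$ is called \emph{rapidly stabilizable} if, for every $\nu>0$, there are $F\in L^\infty(0,+\infty;H)$ and $r,C>0$ such that, under the feedback law $f(t)=\bar f(t)+(F(t),v(t)-\bar v(t))$,
$$
|v(s)-\bar v(s)|\le r\ \Longrightarrow\ |v(t)-\bar v(t)|\le Ce^{-\nu(t-s)}|v(s)-\bar v(s)|\qquad(t\ge s\ge0).
$$

\begin{theorem}\label{th-stab}
Let $\lambda>0$. For a trajectory of period $\omega>0$, the following are equivalent.
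\begin{itemize}
\item[\rm(a)] Problem \eqref{adj} has no nonzero complex solution on $[0,+\infty)$ with $z(t+\omega)=\kappa z(t)$, $\kappa\in\C$.
\item[\rm(b)] System \eqref{ks} is locally controllable to the trajectory on some interval $[0,T]$.
\item[\rm(c)] The trajectory is rapidly stabilizable.
\end{itemize}
Moreover, if $\lambda\notin\cN$, there is $\delta>0$ such that every trajectory, periodic or not, with $\sup_{s\ge0}|\bar v|_{L^2(s,s+1;L^\infty(0,1))}\le\delta$ is rapidly stabilizable.
\end{theorem}

\begin{remark}
For $\bar v=0$, condition (a) is \eqref{crit} and our feedback does not depend on $t$. We thus recover the rapid stabilization of \cite{CL}, without its explicit kernel. In the last assertion, $\delta$ does not depend on $\nu$. Our necessary conditions concern controls obeying the bound of Definition~\ref{def-c}, and linear feedback laws. We make no claim about larger controls along trajectories that are not regular.
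\end{remark}

These theorems rest on a general result. Let $H$ and $U$ now be any separable Hilbert spaces, real or complex. Let $A\ge1$ be self-adjoint in $H$ with compact resolvent, let $V=D(A^{1/2})$ with $|\f|_V=|A^{1/2}\f|$, and let $B\in\cL(U,V')$. Let $P:(0,T)\to\cL(V,H)$ be strongly measurable, with
$$
\|P\|^2=\int_0^T|P(t)|^2_{\cL(V,H)}\,dt<+\infty .
$$
We consider a control system and its adjoint:
\begin{align}
w'+Aw&=P(t)^*w+Bf,\qquad w(0)=w^0,\quad f\in L^2(0,T;U),\label{sys}\\
-z'+Az&=P(t)z.\label{dual}
\end{align}
A solution of \eqref{dual} on $[0,T]$ is understood to lie in $Y_T=L^2(0,T;D(A))\cap H^1(0,T;H)$. A solution on $[0,T)$ is one that lies in $Y_{T'}$ for all $T'<T$. It is \emph{invisible} if $B^*z=0$. Put
$$
\cD_T=\{z(0):\ z\mbox{ is an invisible solution of \eqref{dual} on }[0,T)\}.
$$
Our hypothesis involves only the unperturbed pair: for some $\theta,p,K,\Lambda_0>0$,
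\begin{equation}\label{haut}
\Lambda^{2\theta}|\f|^2\le K\big(|(A-\Lambda)\f|^2+\Lambda^p|B^*\f|_U^2\big),\qquad\forall\,\f\in D(A),\ \forall\,\Lambda\ge\Lambda_0 .
\end{equation}

\begin{theorem}[Fredholm alternative]\label{th-abs}
Assume that \eqref{haut} holds with $\theta>1/2$. Then:
\begin{enumerate}
\item $\cD_T$ is finite-dimensional.
\item A datum $w^0$ can be steered to $0$ in some time $T'<T$ if and only if $w^0\perp\cD_T$.
\item If $\cD_T=\{0\}$, there are $\delta,C>0$ such that the following holds for every perturbation $\widetilde P$ with $\|\widetilde P-P\|\le\delta$. All adjoint solutions on $[0,T)$ satisfy
\begin{equation}\label{obs}
|z(0)|\le C|B^*z|_{L^2(0,T;U)},
\end{equation}
and every $w^0$ is steered to $0$ at time $T$ by a control of norm at most $C|w^0|$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem-haut}
For \eqref{ks} we take $A\f=\f''''$ with hinged boundary conditions, and $B^*\f=-\f'(0)$. If $\f(0)=0$ and $g=\f''+k^2\f$ with $k>0$, then $k\f(x)=\f'(0)\sin kx+\int_0^x\sin(k(x-y))g(y)dy$. Hence
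\begin{equation}\label{helm}
k|\f|\le|\f''+k^2\f|+|\f'(0)|.
\end{equation}
For $\f\in D(A)$, the sine expansion gives $k^2|g|\le|(A-k^4)\f|$. So \eqref{haut} holds with
\begin{equation}\label{exps}
\theta=3/4,\qquad p=1.
\end{equation}
Theorem~\ref{th-abs} therefore covers $w_t+w_{xxxx}+(a_2w)_{xx}+(a_1w)_x+a_0w=0$ with one boundary control and arbitrary bounded measurable $a_i(t,x)$.

In a smooth bounded domain of $\R^d$, the analogue of \eqref{helm} follows from boundary observability of the wave equation \cite{BLR,Miller}. Under that assumption the same computation applies to $A=\Delta^2$ with Navier conditions and one control acting on $\Delta w$.
\end{remark}

By \eqref{helm}, the heat equation with one Dirichlet control satisfies \eqref{haut} with $\theta=1/2$. It is null controllable in any time. Yet assertions 1 and 3 fail for it.

\begin{theorem}\label{th-heat}
Let $\e>0$ and let $J\subset(0,1)$ be a nonempty open interval. There is a real measurable kernel $q(t,x,y)$, with $|q(t)|_{L^2((0,1)^2)}\le\e$ for all $t\ge0$, such that for every $T>0$ the equation
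$$
-z_t-z_{xx}=\int_0^1q(t,x,y)z(t,y)\,dy
$$
has infinitely many linearly independent smooth solutions on $[0,T]$ with compact support in $[0,T]\times J$.
\end{theorem}

\begin{remark}
Resolvent conditions for the control of autonomous parabolic equations were studied in \cite{DM}. Reduction to a finite-dimensional obstruction is classical for exact controllability \cite{BLR,DO}. For null controllability of autonomous systems, principles of this kind appear in \cite{KL,Olive}; the latter is the closest to Theorem~\ref{th-abs} in purpose. What is new here is an a priori estimate, Proposition~\ref{key}, that supplies the compactness for time-dependent systems. For nonlocal heat equations, positive results under additional assumptions on the kernel are given in \cite{FLZ,BH}, and \cite{BH} records an example without unique continuation. In Theorem~\ref{th-heat} the kernel is arbitrarily small.
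\end{remark}

The idea behind Theorem~\ref{th-abs} is to follow the frequency $\Lambda=|z|_V^2/|z|^2$, as in the proofs of backward uniqueness in \cite{AN,BT}. (For a different, weighted use of this quotient in observability, see \cite{BP}.) Its derivative contains the term $|(A-\Lambda)z|^2/|z|^2$, which is usually discarded. When the output is small, \eqref{haut} bounds this term below by $c\Lambda^{2\theta}$. Since $2\theta>1$, a large frequency would then blow up in a short time. Hence a solution is either observed or of bounded frequency.

Genericity needs a second idea, because the output map is compact and analytic Fredholm theory does not apply to it. We compare the contraction of $n$-dimensional and $(n+1)$-dimensional volumes, using the trace formula from the theory of attractors \cite{Temam}. This produces a subharmonic function equal to $-\infty$ at all exceptional parameters.

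Section~\ref{sec-alt} contains the proof of Theorem~\ref{th-abs}. Section~\ref{sec-gen} treats genericity. Theorems~\ref{th-gen} and~\ref{th-crit} are proved in Section~\ref{sec-nl}, and Theorem~\ref{th-stab} in Section~\ref{sec-stab}. Appendix~\ref{app-wp} collects standard well-posedness facts, and Appendix~\ref{app-heat} proves Theorem~\ref{th-heat}.

\section{The Fredholm alternative for \eqref{sys}}\label{sec-alt}

In this section \eqref{haut} holds with $\theta>1/2$. We fix $M\ge\|P\|$ and put
$$
m(t)=|P(t)|_{\cL(V,H)},\qquad E=e^{M^2},\qquad \sigma=\frac1{2\theta-1}.
$$

\begin{lemma}\label{freq}
A nonzero solution $z$ of \eqref{dual} on $[0,T]$ vanishes at no time. The function $\Lambda=|z|_V^2/|z|^2\ge1$ is absolutely continuous and, almost everywhere,
\begin{equation}\label{f1}
\Lambda'\ge\frac{|(A-\Lambda)z|^2}{|z|^2}-m^2\Lambda,\qquad
\Lambda-m^2\le(\ln|z|^2)'\le3\Lambda+m^2 .
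\end{equation}
In particular, $\Lambda(s)\le E\Lambda(t)$ for $s\le t$.
\end{lemma}

\begin{proof}
On an interval where $z\ne0$, put $\varrho=(A-\Lambda)z$, which is orthogonal to $z$. Then
$$
|z|^2\Lambda'=2\re(\varrho,z')=2|\varrho|^2-2\re(\varrho,Pz)\ge|\varrho|^2-m^2|z|_V^2 .
$$
Also $(|z|^2)'=2|z|_V^2-2\re(Pz,z)$ and $2|(Pz,z)|\le|z|_V^2+m^2|z|^2$. This proves \eqref{f1} on that interval. By uniqueness, $z(T)\ne0$. On any interval $(t_*,T]$ where $z\neq0$ we have $\Lambda\le E\Lambda(T)$, so $\ln|z|^2$ is bounded below there and $z(t_*)\ne0$.
\end{proof}

By linearity, a solution is determined by its value at any one time. The next estimate is the heart of the paper.

\begin{proposition}\label{key}
There is $R>0$, depending only on $M,\theta,p,K,\Lambda_0$, such that every solution of \eqref{dual} on $[0,T]$ satisfies
\begin{equation}\label{keyeq}
|z(t)|_V^2\le\frac R{\tau^{\sigma}}|z(t)|^2+\frac R{\tau^{p+1}}\int_t^{t+\tau}|B^*z(s)|_U^2\,ds,
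\qquad 0<\tau\le\min\{1,T-t\}.
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $t=0$, that $z\ne0$, and that $\ell=\Lambda(0)>R\tau^{-\sigma}$. The function $N(s)=\Lambda(s)\exp\int_0^sm^2$ is nondecreasing, and $\Lambda\le N\le E\Lambda$. If $R\ge E\Lambda_0$, then $\Lambda\ge\ell/E\ge\Lambda_0$ on $[0,\tau]$. We remove two small sets of times.

\medskip\noindent{\bf Step 1: the output is rarely small.} Let
$$
S=\{s\in(0,\tau):\ 2K\Lambda^p|B^*z|_U^2\le\Lambda^{2\theta}|z|^2\}.
$$
By \eqref{haut} and \eqref{f1}, almost everywhere on $S$ we have $N'\ge\Lambda^{2\theta}/(2K)\ge N^{2\theta}/(2KE^{2\theta})$. Since $N'\ge0$ elsewhere, the measure of $S$ is at most
$$
2KE^{2\theta}\int_\ell^{+\infty}\frac{dN}{N^{2\theta}}=2KE^{2\theta}\sigma\ell^{-1/\sigma}\le2KE^{2\theta}\sigma R^{-1/\sigma}\tau .
$$
For $R$ large, this is at most $\tau/4$.

\medskip\noindent{\bf Step 2: the growth of the norm compensates for the frequency.} We argue as in Borel's lemma on increasing functions. Let $\Phi(s)=\int_0^s\Lambda$. Since $\int_0^\tau\Lambda e^{-\Phi/p}ds\le p$, the set
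$$
S'=\{s\in(0,\tau):\ \Lambda e^{-\Phi/p}>4p/\tau\}
$$
has measure at most $\tau/4$. By \eqref{f1}, $|z(s)|^2\ge E^{-1}e^{\Phi(s)}|z(0)|^2$. Using also $\Lambda^{2\theta}\ge\Lambda\ge\ell/E$, we obtain, outside $S\cup S'$,
$$
|B^*z|_U^2\ge\frac{\Lambda^{2\theta-p}|z|^2}{2K}\ge\frac{\ell|z(0)|^2}{2KE^2}\,\Lambda^{-p}e^{\Phi}\ge\frac{|z(0)|_V^2}{2KE^2}\Big(\frac\tau{4p}\Big)^p .
$$
This holds on a set of measure at least $\tau/2$. Integration gives \eqref{keyeq} for $R$ large.
\end{proof}

Estimate \eqref{keyeq} lets us propagate bounds in the ill-posed direction of \eqref{dual}.

\begin{lemma}\label{comp}
Let $\|P_n-P\|\to0$. Let $z_n$ solve \eqref{dual} on $[0,T)$ with $P_n$ in place of $P$, and assume that $|z_n(0)|=1$ and $|B^*z_n|_{L^2(0,T;U)}\to0$. Then a subsequence converges in $C^0([0,T'];H)\cap L^2(0,T';V)$, for every $T'<T$, to an invisible solution $z$ of \eqref{dual} on $[0,T)$ with $|z(0)|=1$.
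\end{lemma}

\begin{proof}
Fix $T'<T$ and take $\tau=\min\{1,(T-T')/2\}$ in \eqref{keyeq}. On $[0,T']$ we get $|z_n|_V^2\le C(|z_n|^2+1)$, with $C$ independent of $n$. By \eqref{f1},
$$
(|z_n|^2)'\le3|z_n|_V^2+m_n^2|z_n|^2\le(3C+m_n^2)(|z_n|^2+1),
$$
where $m_n=|P_n|_{\cL(V,H)}$. Gronwall's lemma bounds $z_n(T')$ in $H$, hence in $V$. By \eqref{wp2}, $z_n$ is bounded in $Y_{T'}$, which embeds compactly in $C^0([0,T'];H)\cap L^2(0,T';V)$. Extract a diagonal subsequence as $T'\to T$. Since $P_nz_n\to Pz$ in $L^1(0,T';H)$ and $B^*z_n\to B^*z$ in $L^2(0,T';U)$, the limit has the stated properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-abs}]
By \eqref{keyeq}, the norms of $V$ and $H$ are equivalent on $\cD_T$. The embedding $V\subset H$ is compact, so assertion 1 holds.

Solutions of \eqref{sys} and \eqref{dual} on $[0,T']$ satisfy
\begin{equation}\label{duality}
(w(T'),z(T'))-(w^0,z(0))=\int_0^{T'}(f,B^*z)_U\,dt .
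\end{equation}
Hence $w(T')=0$ with $T'<T$ implies $w^0\perp\cD_T$.

For the converse, note that the spaces $\cD_{T'}$ are finite-dimensional and decrease as $T'$ increases. Their intersection over $T'<T$ is $\cD_T$, because $z(0)$ determines $z$. Therefore
\begin{equation}\label{left}
\cD_{T'}=\cD_T\quad\mbox{for all $T'<T$ close enough to $T$.}
\end{equation}
Fix such a $T'$. We claim that all solutions on $[0,T')$ satisfy
$$
\dist(z(0),\cD_{T'})\le C|B^*z|_{L^2(0,T';U)}.
$$
Otherwise, after subtracting invisible solutions, we find $z_n$ with $z_n(0)\perp\cD_{T'}$, $|z_n(0)|=1$ and $B^*z_n\to0$. Lemma~\ref{comp} then gives a unit vector in $\cD_{T'}\cap\cD_{T'}^\perp$, which is absurd.

Thus, if $w^0\perp\cD_T$, the map $B^*z\mapsto-(w^0,z(0))$ is well defined and has norm at most $C|w^0|$. Represent it by $f\in L^2(0,T';U)$. By \eqref{duality}, $w(T')$ is orthogonal to every $z(T')\in V$, so $w(T')=0$. This proves assertion 2.

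Finally, if \eqref{obs} failed for $\delta=1/n$ and $C=n$, for every $n$, Lemma~\ref{comp} would give $\cD_T\ne\{0\}$. The control is obtained from \eqref{obs} by the same duality argument.
\end{proof}

\section{Genericity of regular trajectories}\label{sec-gen}

From now on, $A$ and $B$ are as in Remark~\ref{rem-haut}. For $a\in Z_T=L^2(0,T;C^0([0,1]))$, put
$$
P_a(t)\f=-\lambda\f''+a(t)\f' .
$$
Then $P_a^*w=-\lambda w_{xx}-(aw)_x$ and $\|P_a-P_b\|\le|a-b|_{Z_T}$. With $P=P_{\bar v}$, system \eqref{sys} is the linearization of \eqref{ks} along $\bar v$, and the invisible solutions are the solutions of \eqref{adj}. We call $a$ regular on $[0,T]$ if $\cD_T=\{0\}$ for $P_a$. Until the end of the proof of the next proposition, functions are complex valued.

\begin{proposition}\label{polar}
Let $\Omega\subset\C$ be open and connected, and let $s\mapsto a_s$ be a bounded holomorphic map from $\Omega$ to $Z_T$. If $a_{s_0}$ is regular on $[0,T]$ for one $s_0\in\Omega$, then $a_s$ is regular on $[0,T]$ for all $s$ outside a set of Hausdorff dimension zero.
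\end{proposition}

We need two lemmas. The first bounds the output from below in terms of the final datum.

\begin{lemma}\label{quant}
Let $a$ be regular on $[0,T]$. There is $C>0$ such that every solution of \eqref{dual} on $[0,T]$, with $P=P_a$ and $|z(T)|_V^2\le\Lambda_*|z(T)|^2$, $\Lambda_*\geq 1$, satisfies
$$
|z(T)|\le e^{C\sqrt{\Lambda_*}}\,|B^*z|_{L^2(0,T)} .
$$
\end{lemma}

\begin{proof}
Let $J=|B^*z|_{L^2(0,T)}^2$. By \eqref{exps}, $\sigma=p+1=2$. So \eqref{f1} and \eqref{keyeq} give
$$
(|z|^2+J)'\le\big(3R\min\{1,T-t\}^{-2}+m^2\big)(|z|^2+J).
$$
By \eqref{obs}, $|z(0)|^2\le CJ$. Hence $|z(T-\tau)|^2\le Ce^{3R/\tau}J$ for $0<\tau\le T$. On the other hand, Lemma~\ref{freq} gives $|z(T)|^2\le Ee^{3E\Lambda_*\tau}|z(T-\tau)|^2$. Take $\tau=T\Lambda_*^{-1/2}$.
\end{proof}

The second lemma concerns the volumes $\vol(\xi_1,\dots,\xi_n)=\big(\det((\xi_i,\xi_j))_{i,j}\big)^{1/2}$. Let $L=A+\lambda\partial_{xx}+\lambda^2/2$, so that $L\ge A/2$. Let $\ell_1\le\ell_2\le\cdots$ be its eigenvalues, $e_1,e_2,\dots$ corresponding orthonormal eigenfunctions, and $S_n=\ell_1+\dots+\ell_n$. We have $n^4\le\ell_n\le Cn^4$ and $S_n\le Cn^5$.

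\begin{lemma}\label{volume}
Let $\delta>0$ and $b\in Z_\delta$. Let $G:V\to V$ be the map $y(0)\mapsto y(\delta)$ for the equation $y_t+Ly=by_x$. There is $C>0$, depending only on $\lambda$, $\delta$ and a bound for $|b|_{Z_\delta}$, such that for all $n\ge1$ and $\xi_1,\dots,\xi_n\in V$,
\begin{align}
\vol(G\xi_1,\dots,G\xi_n)&\le e^{-\delta S_n+Cn^2}\vol(\xi_1,\dots,\xi_n),\label{v1}\\
\vol(Ge_1,\dots,Ge_n)&\ge e^{-\delta S_n-Cn^3},\label{v2}\\
|\eta|_V^2&\le Cn^4|\eta|^2\quad\mbox{for }\eta\in\operatorname{span}\{Ge_1,\dots,Ge_n\}.\label{v3}
\end{align}
\end{lemma}

\begin{proof}
We may assume the $\xi_i$ independent. The solutions $y_i$ starting from them stay independent, by Lemma~\ref{freq} after reversing time. Introduce
$$
\Gamma_0=((y_i,y_j))_{i,j},\qquad\Gamma_1=((L^{1/2}y_i,L^{1/2}y_j))_{i,j},\qquad\Theta=\Tr(\Gamma_0^{-1}\Gamma_1),\qquad W=\tfrac12\ln\det\Gamma_0 .
$$
A constant change of basis alters neither $\Theta$ nor $W'$. To compute at a given time, we may therefore take the $y_i$ orthonormal at that time. Then $\Theta=\sum_i(Ly_i,y_i)\ge S_n$ by the min-max principle. Since $|y_{i,x}|^2\le|y_{i,xx}|\le(2(Ly_i,y_i))^{1/2}$, we have
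\begin{equation}\label{v4}
\sum_i|y_{i,x}|^2\le(2n\Theta)^{1/2}.
\end{equation}
Let $\beta(t)=|b(t)|_{L^\infty(0,1)}$. From $W'=\frac12\Tr\Gamma_0'=-\Theta+\re\sum_i(by_{i,x},y_i)$ we get
\begin{equation}\label{v5}
|W'+\Theta|\le2\beta n^{3/4}\big(S_n^{1/4}+(\Theta-S_n)^{1/4}\big)\le\Theta-S_n+C(1+\beta^2)n^2 ,
\end{equation}
by \eqref{v4} and Young's inequality. Hence $W'\le-S_n+C(1+\beta^2)n^2$, which gives \eqref{v1}.

Next, let $\varrho_i$ be the component of $Ly_i$ orthogonal to $y_1,\dots,y_n$. Then
$$
\Theta'=\Tr\Gamma_1'-\Tr(\Gamma_0'\Gamma_1)=2\re\sum_i(y_{i,t},\varrho_i)=\sum_i\big(-2|\varrho_i|^2+2\re(by_{i,x},\varrho_i)\big)\le\beta^2(n\Theta)^{1/2}.
$$
For $\xi_i=e_i$ we have $\Theta(0)=S_n$. Thus $\sqrt\Theta\le\sqrt{S_n}+C\sqrt n$, and so $\Theta\le S_n+Cn^3$ on $[0,\delta]$. Together with \eqref{v5}, this gives \eqref{v2}.

Finally, complete a unit vector $\eta$ in \eqref{v3} to an orthonormal basis of the span. The other $n-1$ vectors contribute at least $S_{n-1}$ to $\Theta(\delta)$. Hence $\frac12|\eta|_V^2\le\Theta(\delta)-S_{n-1}\le\ell_n+Cn^3$.
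\end{proof}

\begin{proof}[Proof of Proposition~\ref{polar}]
By \eqref{left}, we can choose $T_1<T_2<T$ with $a_{s_0}$ regular on $[0,T_1]$. Let $\delta=T_2-T_1$. For solutions of \eqref{dual} with $P=P_{a_s}$, define
$$
G_s:z(T_2)\mapsto e^{-\lambda^2\delta/2}z(T_1),\qquad O_s:z(T_1)\mapsto B^*z\in L^2(0,T_1).
$$
Then $G_s$ is the map of Lemma~\ref{volume} for $b(t)=a_s(T_2-t)$. By \eqref{wp1}, $O_s$ is bounded on $H$, uniformly in $s$.

Let $H_n=\operatorname{span}\{G_{s_0}e_1,\dots,G_{s_0}e_n\}$. By \eqref{v3} and Lemma~\ref{quant}, $|O_{s_0}\eta|\ge e^{-Cn^2}|\eta|$ on $H_n$. Choose an orthonormal basis $g_1,\dots,g_n$ of $O_{s_0}H_n$, and consider the holomorphic function
$$
h_n(s)=e^{\delta S_n}\det\big((O_sG_se_i,g_j)_{L^2(0,T_1)}\big)_{i,j\le n}.
$$
We have $|h_n(s)|\le e^{\delta S_n}\vol(O_sG_se_1,\dots,O_sG_se_n)$, with equality at $s_0$. So \eqref{v1} and \eqref{v2} give
\begin{equation}\label{h1}
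\sup_\Omega|h_n|\le e^{C_0n^2},\qquad|h_n(s_0)|\ge e^{-C_0n^3},
\end{equation}
with $C_0$ independent of $n$.

Suppose now that $a_s$ is not regular on $[0,T]$. Let $z\ne0$ be invisible, and put $\xi=z(T_2)$ and $\eta=G_s\xi\ne0$. Then $O_s\eta=0$. Hence $O_s=O_sQ$, where $Q$ is the orthogonal projection onto $\eta^\perp$. By \eqref{v1} in dimension $n+1$,
$$
\vol(QG_se_1,\dots,QG_se_n)=\frac{\vol(G_s\xi,G_se_1,\dots,G_se_n)}{|\eta|}\le\frac{|\xi|}{|\eta|}\,e^{-\delta S_{n+1}+Cn^2}.
$$
Since $S_{n+1}-S_n\ge n^4$, it follows that
\begin{equation}\label{h2}
\limsup_{n\to+\infty}n^{-4}\ln|h_n(s)|\le-\delta .
\end{equation}
Define
$$
u=\sum_{n\in\{2,4,8,\dots\}}n^{-4}\big(\ln|h_n|-C_0n^2\big).
$$
By \eqref{h1}, the terms are nonpositive subharmonic functions and $u(s_0)>-\infty$. So $u$ is subharmonic on $\Omega$ and not identically $-\infty$. By \eqref{h2}, $u(s)=-\infty$ whenever $a_s$ is not regular. The set where such a function equals $-\infty$ is polar \cite[Chapter 3]{Ransford}, and polar subsets of $\C$ have Hausdorff dimension zero \cite[Chapter III]{Landkof}.
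\end{proof}

To apply the proposition we need one regular trajectory, also when $\lambda\in\cN$. We use the M\"untz--Schwartz theorem \cite{Schwartz}: if $\alpha_j$ are distinct real numbers with $\sum_j(1+|\alpha_j|)^{-1}<+\infty$, then in $L^2$ of a bounded interval no $e^{\alpha_jt}$ belongs to the closed span of the others. As in \cite{CL}, put
$$
\f_j(x)=\sqrt2\sin(j\pi x),\qquad\mu_j=-j^4\pi^4+\lambda j^2\pi^2 .
$$

\begin{lemma}\label{example}
Let $0\le t_0<t_1$. The zero trajectory is regular on $[t_0,t_1]$ if and only if $\lambda\notin\cN$. If $\lambda\in\cN$ and $l\in\Zp$ is large enough, the free trajectory $v_\e$ with $v_\e(0)=\e\f_l$ is regular on $[t_0,t_1]$ for all small $\e>0$.
\end{lemma}

\begin{proof}
Let $\cJ$ be the finite set of pairs $j<k$ with $(j^2+k^2)\pi^2=\lambda$. These are exactly the pairs with $\mu_j=\mu_k$, and different pairs give different values of $\mu_j$. By the sine expansion and the M\"untz--Schwartz theorem, the solutions of \eqref{adj} for $\bar v=0$ are
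\begin{equation}\label{inv0}
z=\sum_{(j,k)\in\cJ}c_{jk}e^{-\mu_jt}\Big(\frac{\f_j}j-\frac{\f_k}k\Big).
\end{equation}
This proves the first assertion.

Let $\lambda\in\cN$. For $(j,k)\in\cJ$ and large $l$, put
$$
g(\rho)=\frac{\rho}{\mu_j-\mu_l+\pi^4\rho^4-\lambda\pi^2\rho^2},\qquad
d_{jk}=g(l+j)+g(l-j)-g(l+k)-g(l-k).
$$
As $l\to+\infty$, the function $\pi^4l^3g(l\rho)$ tends to $\rho/(1+\rho^4)$ in $C^2([1/2,2])$. The second derivative of the limit at $\rho=1$ is $-1$. By Taylor's formula, $\pi^4l^5d_{jk}\to k^2-j^2$. Fix $l$ so large that, for all $(j,k)\in\cJ$,
\begin{equation}\label{choice}
l>k,\qquad d_{jk}\ne0,\qquad\mu_l-\mu_j<\min_i(-\mu_i).
\end{equation}

Suppose that $v_{\e_n}$ is not regular on $[t_0,t_1]$, for some $\e_n\to0^+$. Choose invisible solutions $z_n$ with $|z_n(t_0)|=1$, and fix $t_2\in(t_0,t_1)$. By Lemma~\ref{comp}, a subsequence converges in $L^2(t_0,t_2;V)$ to a nonzero function $z$ of the form \eqref{inv0}. Let $\chi_n$ solve, with hinged boundary conditions,
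$$
-\chi_{n,t}+\chi_{n,xxxx}+\lambda\chi_{n,xx}=\e_n^{-1}v_{\e_n}z_{n,x},\qquad\chi_n(t_2)=0 .
$$
Then $z_n-\e_n\chi_n$ solves the homogeneous equation. Since $z_{n,x}(\cdot,0)=0$, the trace $\chi_{n,x}(\cdot,0)$ belongs to the closed span $\cM$ of $\{e^{-\mu_it}\}_{i\ge1}$ in $L^2(t_0,t_2)$.

We have $v_\e/\e\to e^{\mu_lt}\f_l$ in $X_{t_1}$. So the right-hand sides converge in $L^2(t_0,t_2;H)$ to
$$
e^{\mu_lt}\f_lz_x=\frac\pi{\sqrt2}\sum_{(j,k)\in\cJ}c_{jk}e^{(\mu_l-\mu_j)t}\big(\f_{l+j}+\f_{l-j}-\f_{l+k}-\f_{l-k}\big),
$$
and the limit $\chi$ of $\chi_n$ satisfies $\chi_x(\cdot,0)\in\cM$. The source $e^{(\mu_l-\mu_j)t}\f_i$ has the particular solution $e^{(\mu_l-\mu_j)t}\f_i/(\mu_j-\mu_l-\mu_i)$, and traces of homogeneous solutions lie in $\cM$. Consequently
$$
\sum_{(j,k)\in\cJ}c_{jk}d_{jk}e^{(\mu_l-\mu_j)t}\in\cM .
$$
By \eqref{choice} and the M\"untz--Schwartz theorem, all $c_{jk}$ vanish. This contradicts $z\ne0$.
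\end{proof}

\section{Proofs of Theorems \ref{th-gen} and \ref{th-crit}}\label{sec-nl}

Let $(v^0_s,f_s)$, $s\in\R$, be an affine line of data. By Appendix~\ref{app-wp}, the solution $v_s\in X_{t_1}$ is real analytic in $s$. It thus extends to a bounded holomorphic map on a connected complex neighborhood of any compact interval. Proposition~\ref{polar}, after a shift of time, gives:
\begin{equation}\label{line}
\begin{array}{l}
\mbox{if $v_s$ is regular on $[t_0,t_1]$ for one $s\in\R$, then this holds}\\
\mbox{for all $s\in\R$ outside a set of Hausdorff dimension zero.}
\end{array}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th-crit}]
Finite dimensionality and openness follow from assertions 1 and 3 of Theorem~\ref{th-abs}. Density follows from \eqref{line}, applied to the lines through a regular pair given by Lemma~\ref{example}.

For the equivalence, note that $(\bar v+w,\bar f+g)$ is a trajectory if and only if
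\begin{equation}\label{diff}
w'+Aw=P_{\bar v+w/2}^*w+Bg .
\end{equation}
Assume that $\bar v$ is regular on $[0,T]$. By \eqref{left}, it is regular on $[0,T']$ for some $T'<T$. Let $\delta$ and $C$ be given by assertion 3 of Theorem~\ref{th-abs} on $[0,T']$, and let $\mathcal B$ be the closed ball of radius $\delta$ in $Z_{T'}$. For $h\in\mathcal B$, let $\Psi(h)$ be the set of $w\in X_{T'}$ such that, for some $g$,
$$
w'+Aw=P_{\bar v+h/2}^*w+Bg,\qquad w(0)=w^0,\quad w(T')=0,\quad|g|_{L^2(0,T')}\le C|w^0|.
$$
This set is nonempty and convex. By \eqref{wp0}, its elements satisfy $|w|_{X_{T'}}\le C'|w^0|$, with $C'$ independent of $h$. The embedding $X_{T'}\subset Z_{T'}$ is compact. So, for $|w^0|$ small, all the sets $\Psi(h)$ lie in one compact convex subset of $\mathcal B$. Taking weak limits of controls and states shows that the graph of $\Psi$ is closed. Kakutani's theorem gives $w\in\Psi(w)$, which proves local controllability on $[0,T']$.

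Conversely, assume local controllability on $[0,T']$ with $T'<T$, and let $w^0\in H$. For small $\e>0$ there is a solution $(w_\e,g_\e)$ of \eqref{diff} with $w_\e(0)=\e w^0$, $w_\e(T')=0$ and $|g_\e|_{L^2(0,T')}\le C\e|w^0|$. The solution map is locally Lipschitz, so $w_\e/\e$ is bounded in $X_{T'}$. A weak limit of $(w_\e,g_\e)/\e$ steers $w^0$ to $0$ at time $T'$ for the linearized system. Hence $w^0\perp\cD_T$. As $w^0$ is arbitrary, $\cD_T=\{0\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-gen}]
For an interval $I=[t_0,t_1]$, let $\Sigma_I$ be the set of data whose free trajectory is not regular on $I$. By Lemma~\ref{freq}, regularity on a subinterval implies regularity on $I$. Also, a solution that has reached the free trajectory stays on it with $f=0$. Theorem~\ref{th-crit} therefore shows that $\Sigma$ is the union of the $\Sigma_I$ over all $I$ with rational endpoints. Assertion 2 now follows from \eqref{line}, and assertion 3 from Lemma~\ref{example}.

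Each $\Sigma_I$ is closed by Theorem~\ref{th-abs}, and differs from $H$ by Lemma~\ref{example}. By \eqref{line}, it has empty interior. Hence $\Sigma$ is meagre.

Let $\gamma$ be a nondegenerate Gaussian measure. In an orthonormal eigenbasis of its covariance, it is a product of absolutely continuous measures on $\R$. Let $F_n$ be the span of the first $n$ basis vectors, and let $\mathcal O_n=(H\setminus\Sigma_I)+F_n$. These open sets cover $H$, since $\bigcup_nF_n$ is dense. If $\xi\in\mathcal O_n$, the affine space $\xi+F_n$ contains a point outside $\Sigma_I$. Polar coordinates centered at that point and \eqref{line} show that $\Sigma_I\cap(\xi+F_n)$ has Lebesgue measure zero. By Fubini's theorem, $\gamma(\Sigma_I\cap\mathcal O_n)=0$. Thus $\gamma(\Sigma)=0$.
\end{proof}

\section{Proof of Theorem \ref{th-stab}}\label{sec-stab}

We pass from controllability to feedback by the usual linear-quadratic argument; compare \cite{BRS} for the Navier--Stokes system with distributed controls.

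\begin{lemma}\label{lq}
Let $(\bar v,\bar f)$ be a trajectory on $[0,+\infty)$. Assume that there are $T,C>0$ such that, for all $s\ge0$, $|\bar v(s+\cdot)|_{Z_T}\le C$ and the linearized system is null controllable on $[s,s+T]$ with cost at most $C$. Then the trajectory is rapidly stabilizable.
\end{lemma}

\begin{proof}
Fix $\nu>0$ and put $P=P_{\bar v}+\nu$. All constants below are independent of $s\ge0$.

\medskip\noindent{\bf Step 1: an optimal control problem.} Given $u^0\in H$, minimize $\int_s^{+\infty}(|u|^2+g^2)dt$ subject to $u'+Au=P^*u+Bg$ and $u(s)=u^0$. By null controllability, the admissible pairs form a nonempty closed affine subspace of a Hilbert space. So there is a unique minimizer, which is linear in $u^0$. The minimum is $(\Pi(s)u^0,u^0)$, where $\Pi(s)$ is self-adjoint and $0\le\Pi(s)\le C$.

Optimal pairs remain optimal from any later time, so the optimal states $u(t)=\mathcal U(t,s)u^0$ define an evolution family. By \eqref{wp0}, $|\mathcal U(t,s)|\le C$ for $t\le s+1$. For $t\ge s+1$ it follows that $|u(t)|^2\le C\int_{t-1}^t|u|^2\le C|u^0|^2$, so $\mathcal U$ is bounded. As in \cite{Datko}, this gives $(t-s)|u(t)|^2\le C\int_s^t|u|^2\le C|u^0|^2$. Hence there is $\tau>0$ with $|\mathcal U(s+\tau,s)|\le1/2$ for all $s$.

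\medskip\noindent{\bf Step 2: the feedback is bounded.} The optimal pair also minimizes
$$
\int_s^{s+1}(|u|^2+g^2)\,dt+(\Pi(s+1)u(s+1),u(s+1)).
$$
The Euler equation is $g=-B^*\zeta$, where
$$
-\zeta'+A\zeta=P\zeta+u,\qquad\zeta(s+1)=\Pi(s+1)u(s+1).
$$
Differentiating the minimal cost with respect to the state at time $t\in[s,s+1)$ gives $\zeta(t)=\Pi(t)u(t)$. By \eqref{wp3}, $|\Pi(s)u^0|_V=|\zeta(s)|_V\le C|u^0|$. So $(F(t),\xi)=-B^*\Pi(t)\xi$ defines a bounded function $F$ with values in $H$. It is measurable, because the continuity of $\zeta$ in $V$ and of $u$ in $H$ shows that $\Pi(t)u^0\to\Pi(s)u^0$ in $V$ as $t\to s^+$. The linearized system with feedback $F$ has the evolution family $e^{-\nu(t-s)}\mathcal U(t,s)$.

\medskip\noindent{\bf Step 3: the nonlinear system.} In closed loop, $w=v-\bar v$ solves
$$
w'+Aw=P_{\bar v}^*w+B(F,w)-ww_x .
$$
Since $(ww_x,w)=0$, the solution is global and is bounded by $C|w(s)|$ in $C^0([s,s+\tau];H)\cap L^2(s,s+\tau;V)$. Thus $|ww_x|_{L^2(s,s+\tau;H)}\le C|w(s)|^2$. By \eqref{wp0},
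$$
|w(s+\tau)|\le\tfrac12e^{-\nu\tau}|w(s)|+C|w(s)|^2\le e^{-\nu\tau}|w(s)|
$$
if $|w(s)|$ is small. Iterating this inequality proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-stab}]
Let the trajectory be $\omega$-periodic. The decreasing finite-dimensional spaces $\cD_T$ are constant for large $T$. They are then isomorphic to the space of solutions of \eqref{adj} on $[0,+\infty)$. The shift $z\mapsto z(\cdot+\omega)$ acts on this space, and has a complex eigenvector unless the space is trivial. So (a) holds if and only if $\bar v$ is regular on some $[0,T]$. By Theorem~\ref{th-crit}, this is equivalent to (b).

In that case, each interval $[s,s+T+\omega]$ contains a translate of $[0,T]$ by a multiple of $\omega$. Theorem~\ref{th-abs} and Lemma~\ref{lq} then give (c).

Assume (c), and let $z$ solve \eqref{adj} with $z(t+\omega)=\kappa z(t)$. Choose $\nu$ with $|\kappa|e^{-\nu\omega}<1$. Linearizing the closed-loop system gives, for each $w^0$, a controlled solution of the linearized system with $|w(t)|\le Ce^{-\nu t}|w^0|$. By \eqref{duality}, $(w^0,z(0))=(w(n\omega),z(n\omega))\to0$. Hence $z=0$, and (a) holds.

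The last assertion follows from Lemma~\ref{example}, assertion 3 of Theorem~\ref{th-abs} for $P_0$ on $[0,1]$, and Lemma~\ref{lq}.
\end{proof}

\appendix
\section{Well-posedness of the Cauchy problems}\label{app-wp}

The following facts are standard consequences of Galerkin's method and Gronwall's lemma. The constants depend only on $T$ and on a bound for $\|P\|$.

The equation $w'+Aw=P^*w+h$ has a unique solution with a given $w(0)\in H$. Multiplication by $w$ gives
\begin{equation}\label{wp0}
|w|_{X_T}\le C\big(|w(0)|+|h|_{L^2(0,T;V')}\big).
\end{equation}
The equation $-z'+Az=Pz+h$ has a unique solution in $Y_T\subset C^0([0,T];V)$ with a given $z(T)\in V$. Multiplication by $z$ and by $Az$ gives
\begin{align}
|z|_{C^0([0,T];H)}+|z|_{L^2(0,T;V)}&\le C\big(|z(T)|+|h|_{L^2(0,T;H)}\big),\label{wp1}\\
|z|_{C^0([0,T];V)}+|z|_{Y_T}&\le C\big(|z(T)|_V+|h|_{L^2(0,T;H)}\big).\label{wp2}
\end{align}
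By \eqref{wp1}, the solution map extends to $z(T)\in H$. Applying \eqref{wp2} from a time at which $|z|_V^2$ is at most its mean value, we get
\begin{equation}\label{wp3}
|z(0)|_V\le C\big(|z(T)|+|h|_{L^2(0,T;H)}\big).
\end{equation}
The solution operators in \eqref{wp0} and \eqref{wp2} are inverses of isomorphisms that are affine in $P^*$ and $P$, respectively. So they depend analytically on these operators.

A solution of \eqref{ks} is a function $v\in X_T$ with $v(0)=v^0$ and
$$
\frac d{dt}(v,\f)+(v_{xx},\f''+\lambda\f)+(vv_x,\f)+f\f'(0)=0,\qquad\forall\,\f\in V.
$$
Since $(vv_x,v)=0$ and $|v_x(0)|\le|v|_V$, the energy estimate holds for data of any size, and Galerkin's method gives a solution on $[0,T]$. Uniqueness follows from \eqref{diff} and \eqref{wp0}. The map $v\mapsto(v'+Av+\lambda v_{xx}+vv_x,v(0))$ is a continuous polynomial from $X_T$ to $L^2(0,T;V')\times H$. By \eqref{wp0}, its derivative is invertible at every point. By the inverse function theorem, $(v^0,f)\mapsto v$ is real analytic.

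\section{On the failure of the alternative for the heat equation}\label{app-heat}

A wave packet of frequency about $10^k$ can stay localized, up to a negligible error, for a time of order $1/k$. Since $\sum_k1/k=+\infty$, a relay of such packets can stay localized for as long as we wish.

\begin{lemma}\label{packet}
For all $\e,T>0$ and every nonempty open interval $J\subset(0,1)$, there is a smooth real function $y$ with compact support in $[0,T]\times J$ such that $y(t)\ne0$ and $|y_t(t)-y_{xx}(t)|\le\e|y(t)|$ for all $t\in[0,T]$.
\end{lemma}

\begin{proof}
Choose two disjoint closed subintervals of $J$ of radius $2a$. Let $x_k$ be the center of the first for even $k$, and of the second for odd $k$. Fix $\zeta\in C_0^\infty(-2a,2a)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-a,a]$. Put
$$
b_k=10^k,\qquad\tau_k=\frac{a^2}{40k}.
$$
Given a large $k_0$, choose $k_1$ with $\sum_{k=k_0}^{k_1}\tau_k\ge T$. Define consecutive intervals $I_k=[t_k,t_k+\tau_k]$, $k_0\le k\le k_1$, by $t_{k_1}=0$ and $t_{k-1}=t_k+\tau_k$. They cover $[0,T]$. Let $\widehat I_k$ be the $\tau_k/2$-neighborhood of $I_k$. For $t\in\widehat I_k$, put $s=t-t_k+\tau_k\in[\tau_k/2,5\tau_k/2]$ and
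$$
A_k(t)=\alpha_ke^{b_k^2/(4s)},\qquad
g_k(t,x)=\frac{A_k(t)}{\sqrt s}\,\zeta(x-x_k)\,e^{-(x-x_k)^2/(4s)}\cos\frac{b_k(x-x_k)}{2s}.
$$
The constants $\alpha_k>0$ are chosen so that $A_{k+1}(t_k)=A_k(t_k)$.

Without the cutoff $\zeta$, $g_k$ is the real part of $\alpha_ks^{-1/2}e^{-(x-x_k-ib_k)^2/(4s)}$, which solves the heat equation. A Gaussian integral shows that $|g_k(t)|$ is comparable to $s^{-1/4}A_k(t)$. Since $a^2/(4s)\ge4k$ and $10<e^3$, we get, for large $k$,
\begin{equation}\label{p1}
A_k\le|g_k|\le kA_k,\qquad|g_{k,t}-g_{k,xx}|\le Ck^{3/2}10^ke^{-4k}A_k\le e^{-k}A_k .
\end{equation}
The decay rate $r_k=-(\ln A_k)'=b_k^2/(4s^2)$ lies between $b_k^2/(25\tau_k^2)$ and $b_k^2/\tau_k^2$. Hence
\begin{equation}\label{p2}
r_{k+1}-r_k\ge3b_k^2/\tau_k^2\quad\mbox{on }\widehat I_k\cap\widehat I_{k+1}.
\end{equation}
Choose $\chi_k\in C_0^\infty(\widehat I_k)$ with $0\le\chi_k\le1$, $|\chi_k'|\le Ck$, and $\chi_k=1$ within distance $\tau_k/4$ of $I_k$. Let $y=\sum_k\chi_kg_k$.

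On $I_k$, only the terms of index $k-1$, $k$, $k+1$ can be nonzero. The supports of $g_{k\pm1}(t)$ do not meet that of $g_k(t)$, so $|y|\ge A_k$. By \eqref{p2}, $A_{k\pm1}\le A_k$ on $I_k\cap\widehat I_{k\pm1}$. For large $k$, \eqref{p2} also gives $A_{k\pm1}\le e^{-b_{k-1}^2}A_k$ at the points of $I_k$ where $\chi_{k\pm1}'\ne0$. With \eqref{p1}, we find
$$
|y_t-y_{xx}|\le\big(3e^{1-k}+Ck^2e^{-b_{k-1}^2}\big)|y|\quad\mbox{on }I_k .
$$
It remains to take $k_0$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-heat}]
Choose disjoint open intervals $J_n\subset J$, $n\ge1$. By Lemma~\ref{packet} and reversal of time, there are smooth functions $z_n$, with compact support in $[0,n]\times J_n$ and $z_n(t)\neq0$, such that $h_n=-z_{n,t}-z_{n,xx}$ satisfies $|h_n(t)|\le2^{-n}\e|z_n(t)|$ on $[0,n]$. Put
$$
q(t,x,y)=\sum_{n\ge \max\{t,1\}}\frac{h_n(t,x)z_n(t,y)}{|z_n(t)|^2}.
$$
Then $|q(t)|_{L^2((0,1)^2)}\le\e$. The functions $z_n(t)$ have disjoint supports. So those with $n\ge T$ are linearly independent solutions on $[0,T]$.
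\end{proof}

\end{document}
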